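\documentclass[sigplan,10pt,nonacm,screen]{acmart}
\usepackage{amsmath,mathtools,booktabs,enumitem,algorithm,xspace}
\usepackage[noend]{algpseudocode}
\newcommand{\alg}{\textsc{ElderLock}\xspace}
\newcommand{\Root}{\mathit{Root}}
\newcommand{\Top}{\mathit{Top}}
\newcommand{\Ann}{\mathit{Ann}}
\newcommand{\Order}{\mathit{Order}}
\newcommand{\Link}{\mathit{Link}}
\newcommand{\Owner}{\mathit{Owner}}
\newcommand{\blk}{\operatorname{blk}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Deterministic CAS Locks Must Pay for Later Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Compare-and-swap (CAS) makes every object wait-free.
Retrospective wait-freedom asks for more: the cost of a call should depend
only on its $\beta$ seniors, the earlier calls still active when it takes a
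designated step.
Existing locks and universal constructions with this property use both
fetch-and-increment (FAI) and an atomic priority update.
What CAS alone can achieve was left open.

We show that CAS is not universal for this guarantee.
Fix any constant $c$ and any deterministic $N$-process FAI object or helpable
lock built from reads, writes, and conditional primitives.
Some call overlaps at most $c$ others during its first $c$ steps and still
takes $\Omega(\log N/\log\log N)$ steps.
With unbounded registers, the bound is tight for every sufficiently large
constant $c$.
Our CAS-only lock, \alg, finishes a call in
$O((\beta+1)(T+\log N/\log\log N))$ shared-memory steps, where $T$ bounds one
critical section.

In the same model, one FAI counter removes the dependence on $N$, and no
priority update is needed.
It gives a lock with $O((\beta+1)(T+1))$ steps and a universal construction
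with $O(\log(\beta+2))$ steps.
The latter is optimal, and the previous retrospective bound was linear in
$\beta$.
\end{abstract}

\maketitle
\pagestyle{plain}

\section{Introduction}

Compare-and-swap seems to be all that a wait-free algorithm needs.
It implements every object \cite{Herlihy}, with step bounds that adapt to
point contention \cite{ADT,RedBlue}.
Those bounds, however, charge a call for a crowd that arrives after it has
begun.

Che's \emph{retrospective wait-freedom} forbids that charge \cite{Che}.
A call fixes a key, and its cost may depend only on the number $\beta$ of
smaller-key calls then active.
Che's \textsc{SeniorLock} serves $T$-step critical sections in
$O((\beta+1)(T+1))$ steps.
It extends an $O(\beta+1)$ universal construction of Hadzilacos, Thiessen, and
Toueg \cite{HTT}.
Both take tickets from an FAI counter and publish them with an atomic minimum
update.

Che proves that simulating the minimum register from CAS takes linear space,
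and leaves open the time bound obtainable from CAS.
The space bound does not settle this, since another lock might avoid that
register.
Neither does Jayanti's $\Omega(\log N)$ time bound \cite{Jayanti}, whose slow
call may have $N-1$ seniors.
A retrospective algorithm has to be fast only at the front of the line.
Can CAS protect the front of the line?

It cannot, and for deterministic algorithms we determine the cost.
Write
\[
  \lambda=\lceil\log N/\log\log N\rceil .
\]
If keys are fixed in constantly many steps, later arrivals can force
$\Omega(\lambda)$ steps on a call with constantly many seniors.
With unbounded registers, $O(\lambda)$ steps suffice.
Yet adding FAI, whose consensus number is two, makes the dependence on $N$
disappear.
Thus consensus numbers do not govern retrospective wait-freedom: CAS cannot
implement even FAI under this guarantee, while the two together implement
every deterministic object.

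\paragraph{Contributions.}
All algorithms are deterministic, and all bounds count shared-memory steps.
Registers may hold unbounded values, as in the separation results of
\cite{Che}.
\begin{enumerate}[leftmargin=2em]
  \item We present \alg, a helpable lock from read, write, and CAS with
  \[
    O\bigl(\min\{(\beta+1)\lambda,\log N\}+(\beta+1)(T+1)\bigr)
  \]
  steps per call.
  The first term alone bounds a universal construction
  (Sections~\ref{sec:design}--\ref{sec:progress}).

  \item With one FAI counter and no minimum update, we obtain Che's lock bound
  and a universal construction with the optimal bound $\Theta(\log(\beta+2))$
  (Section~\ref{sec:fai}).

  \item We prove the $\Omega(\lambda)$ lower bound for FAI objects and helpable
  locks built from any read-write-conditional registers.
  It matches the first result at constant seniority.
  It also rules out every bound in terms of $\beta$ alone, provided the
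  designated step is the caller's own and is determined when it occurs
  (Section~\ref{sec:separation}).
\end{enumerate}

\section{Model and lock semantics}\label{sec:model}

\paragraph{Shared-memory model.}
Processes $0,\ldots,N-1$ are deterministic and asynchronous, and each runs one
call at a time.
A \emph{step} is one atomic access to a base object.
Local computation is free.
A call is \emph{active} between its invocation and its response.
Logarithms are binary, and $N$ is sufficiently large; smaller systems run the
algorithm for a larger $N$.

\paragraph{Base objects.}
A read-modify-write (RMW) operation is \emph{conditional} if, for each fixed
input, there is at most one register value that it changes \cite{FHS}.
It may return the old value.
Examples are CAS, test-and-set, and a proposal to a consensus object.
A \emph{read-write-conditional register} supports reads, conditional
operations, and writes, which return nothing.
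An \emph{FAI counter} supports reads and fetch-and-increment.
Neither the number of base objects nor the size of their values is bounded.

\paragraph{Helpable locks.}
We use the interface of \cite{BBW,Che}.
A call $\mathsf{Lock}(D)$ supplies a fresh descriptor $D$ containing an
idempotent thunk.
Any process may call $D.\mathsf{run}()$.
This takes at most $T$ steps and returns with the result recorded and
$D.\mathit{done}$ true.
All runs together have the effect of one run.
Its \emph{logical interval} extends from the first step of any run to the end
of the first finished run.
A \emph{helpable lock} keeps the logical intervals of distinct descriptors
disjoint and places each inside its call.

\begin{definition}[Retrospective wait-freedom \cite{Che}]\label{def:retro}
Each call $D$ receives a unique key from a total order, no later than a
designated step $\sigma_D$.
Its \emph{seniors} are the calls that receive smaller keys and are active just
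after $\sigma_D$.
Their number $\beta$ is its \emph{seniority}.
An implementation is \emph{retrospective wait-free} if every call finishes
within $F(\beta)$ of its own steps, for some function $F$.
\end{definition}

We make two conventions explicit; \textsc{SeniorLock} satisfies both.
First, $F$ does not depend on $N$, since otherwise every bounded wait-free
algorithm would qualify.
Second, $\sigma_D$ is a step of the caller, and whether a step is designated is
determined by the execution up to and including that step.
An implementation has a \emph{$c$-step doorway} if $\sigma_D$ is always among
the first $c$ steps of $D$.

\paragraph{Request logs.}
A \emph{request} is a descriptor together with its key.
Our two main constructions share the following interface.

\begin{definition}[Request log]\label{def:log}
A request log is an append-only sequence of distinct requests, readable in one
step, with a procedure $\textsc{Publish}(D)$ such that:
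\begin{enumerate}[label=(\roman*),leftmargin=2em]
  \item the request of $D$ is appended after $\textsc{Publish}(D)$ begins and
  before it returns;
  \item $\sigma_D$ is a step of $\textsc{Publish}(D)$, and every call with a
  smaller key is invoked before $\sigma_D$.
\end{enumerate}
\end{definition}

\section{From a minimum register to a window}\label{sec:design}

\paragraph{Publication.}
Once a request is in the log, helpers can serve the smallest waiting key, and
later arrivals do no further harm.
The difficulty is to enter the log.
A combining tree over process identifiers costs $\Theta(\log N)$ steps.
We divide time into generations and use a smaller tree, indexed by a window of
$2^{O(\lambda)}$ recent generations.

\paragraph{A crowded generation.}
All $N$ processes may read the same generation and compete for one leaf.
The oldest must make the others withdraw, although a younger process can win
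any CAS that they share.
Comparing priorities bit by bit again costs $\log N$.
Instead, a process encodes a whole digit of its priority in the \emph{time} at
which it attempts a CAS.
Higher digits attempt it earlier.
A process that loses to a lower digit inherits the winner's progress, and the
steps saved pay for warning the digits in between.

\paragraph{A missed window.}
The window can move past a paused process.
Such a process posts its request on a board that the other processes search,
one read per generation.
Every request ahead of it on that board belongs to a senior.
A process with few seniors therefore cannot miss a second window without being
found.

\section{The \alg algorithm}\label{sec:algorithm}

Set
\[
  K=2^\lambda,\quad h=\lceil(\log N)/\lambda\rceil,\quad
  W=K^3,\quad \Delta=2W.
\]
Then $K^h\ge N$, $h=O(\log\log N)$, and $h\lambda=\Theta(\log N)$.

\subsection{A threshold object}

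A threshold object has operations $\mathsf{Raise}(x)$ and $\mathsf{Above}(y)$
with two guarantees.
\begin{enumerate}[label=(T\arabic*),leftmargin=2.6em]
  \item If some $\mathsf{Raise}(x)$ with $x>y$ finishes before
  $\mathsf{Above}(y)$ begins, then $\mathsf{Above}(y)$ returns true.
  \item If $\mathsf{Above}(y)$ returns true, then some $\mathsf{Raise}(x)$ with
  $x>y$ has begun.
\end{enumerate}

\begin{lemma}[Threshold object]\label{lem:threshold}
Read, write, and CAS implement a threshold object on $d^d$ values with at most
$3d$ steps per operation.
\end{lemma}

\begin{proof}
Write values as strings $x_1\cdots x_d$ over $\{0,\ldots,d-1\}$, ordered
lexicographically.
For each string $u$ of length less than $d$, use a register $V[u]$, initially
$\bot$, and flags $G[u,1],\ldots,G[u,d]$, initially clear.

We define a program $A(u)$ for every string $u$ of length at most $d$.
For the empty string, it takes $d$ idle steps.
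For a digit $j$, the program $A(uj)$ is as follows.
\begin{enumerate}[leftmargin=2em]
  \item Run $A(u)$ until exactly $j$ of its steps remain.
  Let $z$ be its local state.
  \item Apply $V[u].\mathsf{CAS}(\bot,(j,z))$, and then read $(w,z')$ from
  $V[u]$.
  \item If $w<j$, set $G[u,w+1],\ldots,G[u,j]$ and replace $z$ by $z'$.
  \item Run $A(u)$ from state $z$ to its end.
\end{enumerate}
A local state of $A(u)$ mentions no process identifier and no digit beyond
$u$, so any process with prefix $u$ can resume it.
$\mathsf{Raise}(x)$ runs $A(x)$.

By induction on $|u|$, every state of $A(u)$ has a fixed number of remaining
steps, and the total is $d+2|u|$.
Indeed, items 3 and 4 take $j$ steps if $w\ge j$, and $(j-w)+w=j$ steps if
$w<j$.

Call $uj$ \emph{secured} if $V[u]$ holds some digit $w$ and $G[u,i]$ is set for
all $w<i\le j$.
This property is permanent.
Every existing state of $A(uj)$ comes from its initial state through a chain of
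actual steps, possibly taken by different processes that resume copies.
For a final state, the chain includes items 2 and 3 and reaches a final state
of $A(u)$.
By induction, every nonempty prefix of $x$ is secured when $\mathsf{Raise}(x)$
returns.

For each position $s$, $\mathsf{Above}(y)$ reads $V[u]$ and $G[u,y_s+1]$, where
$u=y_1\cdots y_{s-1}$.
It returns true if, at some position, it finds a digit greater than $y_s$ or a
set flag.
For (T1), take the first position $s$ at which $x$ and $y$ differ.
Since $ux_s$ is secured, either $w>y_s$ or $G[u,y_s+1]$ is set.
For (T2), digit $j$ enters $V[u]$, or $G[u,j]$ is set, only during a
$\mathsf{Raise}$ whose argument begins with $uj'$ for some $j'\ge j$.
\end{proof}

We use threshold objects $Z[e,i]$, for $e\ge0$ and $1\le i\le h$, on the values
$0,\ldots,N^2-1$.
Their operations take $O(\lambda)$ steps.

\subsection{The tree and the boards}

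\paragraph{The tree.}
Take a binary tree with leaves $1,2,\ldots$ in which leaf $\ell$ has depth
$O(\log(\ell+1))$ \cite{BentleyYao}.
Call its top node $\Top$.
Each node is a CAS register holding a sequence of requests, initially empty.
To \emph{refresh} an internal node, read it, read its children, and attempt one
CAS that appends their requests not already present.
$\textsc{Climb}(\ell)$ refreshes each proper ancestor of $\ell$ twice, from the
bottom up, as in \cite{ADT}.

The first $\Delta h$ leaves are \emph{shared} and are indexed by pairs
$(e\bmod\Delta,i)$ with $1\le i\le h$.
They have depth $O(\lambda)$.
Each process also owns one of the next $N$ leaves, of depth $O(\log N)$.

\paragraph{Generations and keys.}
A CAS register $\Root$ holds a \emph{generation} number, initially zero, the
log, and the local state of the scanner described below.
Process $p$ announces its descriptor in $\Ann[p]$, initially $\bot$.
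A descriptor has a write-once field $\mathit{epoch}$, initially $\bot$.
Its key is $(\mathit{epoch},p)$, ordered lexicographically.

\paragraph{The boards.}
For $0\le j\le h$, let $\blk_j(e)=\lfloor e/(WK^j)\rfloor$ be the level-$j$
\emph{block} of generation $e$.
Board $B[j,b]$ is a $K$-ary tree of read-write registers.
It has one leaf for each key whose epoch lies in level-$j$ block $b$ or at most
$N$ generations before it, in increasing key order.
There are at most $(WK^j+N)N\le K^{2h+4}$ such keys, so depth $H=2h+4$ suffices.
To insert a request, write it to its leaf and then set a flag at each ancestor,
from the bottom up.
Nothing is ever cleared.

\paragraph{The scanner.}
The scanner is a sequential read-only program that performs one read per
generation.
It restarts at each generation $e$ divisible by $W$.
It then searches every board $B[j,b]$ with
\[
  \blk_j(e)-K\le b\le\blk_j(e).
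\]
A search runs depth-first from left to right, enters only flagged children, and
stops after finding $h$ requests.
Every flagged node has a request below it along flagged nodes.
A search therefore enters at most $hH+1$ internal nodes, and all searches
together take at most
\[
  (h+1)(K+1)\,K\,(hH+1)\le W
\]
reads.
The scanner then idles until its next restart.

\subsection{Publication and service}

Algorithm~\ref{alg:log} implements the log, and Algorithm~\ref{alg:lock} serves
it.
Together they form \alg.
The service loop is that of \textsc{SeniorLock}, with $\Order$ as the versioned
owner and the smallest waiting key as the candidate.

\begin{algorithm}[t]
\caption{A request log from CAS, for process $p$. The variables $r,e_0,a$ are
local to one \textsc{Publish} call.}\label{alg:log}
\begin{algorithmic}[1]
\Procedure{Publish}{$D$}
  \State $\Ann[p]\gets D$
  \State $r\gets\textsc{Request}(D)$; let $(e_0,p)$ be its key
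  \State $\textsc{Tick}()$
  \State $a\gets\textsc{Now}()$ \Comment{designated step}
  \State $\textsc{Try}()$;\ \ $\textsc{Post}()$;\ \ $\textsc{Try}()$;\ \
         $\textsc{Now}()$
  \State write $r$ to $p$'s own leaf $\ell$;\ \ $\textsc{Lift}(\ell)$
         \label{ln:fallback}
\EndProcedure
\Function{Request}{$E$}
  \State $g\gets\Root.\mathsf{Read}().\mathit{generation}$
  \State $E.\mathit{epoch}.\mathsf{CAS}(\bot,g)$
  \State read $E.\mathit{epoch}$ and \Return $E$ with its key
\EndFunction
\Procedure{Tick}{}
  \State $(g,L,s)\gets\Root.\mathsf{Read}()$
  \State $A\gets\Top.\mathsf{Read}()$;\ \ $E\gets\Ann[g\bmod N]$
  \State \textbf{if} $E\ne\bot$ \textbf{then} add $\textsc{Request}(E)$ to $A$
  \State run one scanner step from $s$, reaching $s'$
  \State add any request found by that step to $A$
  \State $L'\gets L$ followed by the requests of $A$ not in $L$
  \State $\Root.\mathsf{CAS}((g,L,s),(g+1,L',s'))$
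\EndProcedure
\Function{Now}{}
  \State $(g,L,s)\gets\Root.\mathsf{Read}()$
  \State \textbf{if} $r\in L$ \textbf{then} exit \textsc{Publish}
         \textbf{else} \Return $g$
\EndFunction
\Procedure{Lift}{$\ell$}
  \State $\textsc{Climb}(\ell)$;\ $\textsc{Tick}()$;\ $\textsc{Tick}()$;\
         exit \textsc{Publish}
\EndProcedure
\Procedure{Try}{}
  \State $e\gets\textsc{Now}()$;\ \ $x\gets(e-e_0)N-p-1$
  \For{$i\gets1$ \textbf{to} $h$} \Comment{stage $(e,i)$}
    \State $Z[e,i].\mathsf{Raise}(x)$
    \State $\ell\gets$ shared leaf $(e\bmod\Delta,i)$
    \For{two attempts}
      \State $U\gets\ell.\mathsf{Read}()$
      \State \textbf{if} $\textsc{Now}()\ge e+\Delta$ \textbf{then} \Return
             \label{ln:window}
      \If{$\neg Z[e,i].\mathsf{Above}(x)$}
        \State \textbf{if} $\ell.\mathsf{CAS}(U,U\cdot r)$ \textbf{then}
               $\textsc{Lift}(\ell)$
      \EndIf
    \EndFor
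  \EndFor
\EndProcedure
\Procedure{Post}{}
  \For{$j\gets0$ \textbf{to} $h$}
    \State \textbf{if} $\blk_j(\textsc{Now}())=\blk_j(a)$ \textbf{then} \Return
    \State insert $r$ into $B[j,\blk_j(a)]$
  \EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{A helpable lock from a request log. The CAS register $\Order$ holds a
sequence, initially empty.}\label{alg:lock}
\begin{algorithmic}[1]
\Procedure{Lock}{$D$}
  \State $\textsc{Publish}(D)$
  \While{$\neg D.\mathit{done}$}
    \State $S\gets\Order.\mathsf{Read}()$
    \State \textbf{if} $S$ is nonempty \textbf{then}
           $\mathrm{last}(S).\mathsf{run}()$
    \State read the log $L$
    \If{some request of $L$ is not in $S$}
      \State $y\gets$ the smallest-key such request
      \State $\Order.\mathsf{CAS}(S,S\cdot y)$
    \EndIf
  \EndWhile
  \State \Return $D.\mathit{result}$
\EndProcedure
\end{algorithmic}
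\end{algorithm}

\section{Safety}\label{sec:safety}

\begin{lemma}[Propagation]\label{lem:climb}
Suppose $r$ is in leaf $\ell$ when $\textsc{Climb}(\ell)$ begins and is not
removed before it reaches $\Top$.
Then $r\in\Top$ when the climb ends.
\end{lemma}

\begin{proof}
Internal nodes only grow, so we may assume that $r$ stays in $\ell$ throughout.
Let $r$ be in a child of $v$ during two refreshes of $v$.
If either CAS succeeds, then $r\in v$.
If both fail, the value seen by the second refresh was installed after the
first began, and another refresh replaced it.
That refresh read the children after $r$ was present, so again $r\in v$.
Induct along the path.
\end{proof}

The tick that ends generation $g$ performs all its steps during generation $g$.
Also, when any tick returns, the generation that it read has ended.

\begin{lemma}[Keys and generations]\label{lem:gen}
Let $D$ have request $r$ and key $(e_0,p)$, and let $\sigma_D$ occur in
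generation $a$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
  \item We have $e_0<a$, and every smaller-key call is invoked before
  $\sigma_D$.
  \item If $r$ is absent from the log in generation $g$, then $g\le e_0+N$.
  \item $\textsc{Publish}(D)$ returns only when $r$ is in the log.
  \item A smaller-key call whose request is absent from the log in some
  generation $g\ge a$ is a senior of $D$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A whole tick separates the choice of $e_0$ from $\sigma_D$, so $e_0<a$.
The epoch of a smaller-key call is at most $e_0$.
It was read from $\Root$ after that call was announced, and hence that call was
invoked before generation $a$.

(c) This is immediate for an exit from \textsc{Now}.
In \textsc{Lift}, Lemma~\ref{lem:climb} puts $r$ in $\Top$.
The second tick then reads a generation that began afterward, and the tick
ending that generation appends $r$ if it is still absent.

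(b) By (c), $\Ann[p]$ holds $D$ from generation $e_0$ or earlier until $r$ is
logged.
One of the generations $e_0+1,\ldots,e_0+N$ is congruent to $p$ modulo $N$, and
$r$ is in the log when it ends.

(d) Such a call is invoked before $\sigma_D$ by (a).
Its request is not logged at $\sigma_D$, so it has not returned, by (c).
\end{proof}

By (a), successive calls of one process have increasing epochs, so keys are
unique.
By (a) and (b), every posted request has a leaf on its board, and \textsc{Try}
computes $0\le x<N^2$.
For fixed $e$, a smaller key gives a strictly larger $x$.

A request log also gives a universal construction.
Publish the operation, read the log, and compute the response by replaying the
log up to that operation.

\begin{theorem}[Safety]\label{thm:safety}
Algorithm~\ref{alg:log} is a request log.
Over any request log, Algorithm~\ref{alg:lock} is a helpable lock, and replay
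implements any deterministic sequential object linearizably.
\end{theorem}

\begin{proof}
A request is written nowhere before its call begins, so the first claim follows
from Lemma~\ref{lem:gen}(a,c).
In the lock, a thunk starts only after it is appended to $\Order$.
The process that appends it has already finished a run of its predecessor.
Logical intervals are therefore disjoint.
Each lies inside its call, because the caller returns only after seeing its
descriptor done.
For replay, linearize operations in log order, each at the step that appends
it.
\end{proof}

\section{Progress at the front of the line}\label{sec:progress}

Fix a call $D$ with seniority $\beta$, and keep the notation of
Lemma~\ref{lem:gen}.
A call \emph{fails} stage $(e,i)$ if it completes both attempts without leaving
\textsc{Try}.

\begin{lemma}[Failure needs a smaller key]\label{lem:fail}
If a call fails stage $(e,i)$ before generation $e+\Delta$, then a smaller-key
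call has entered that stage.
\end{lemma}

\begin{proof}
If either $\mathsf{Above}$ returned true, apply (T2).
Otherwise both CAS attempts failed.
The leaf only grows, so the value seen in the second attempt was installed
after the first attempt began.
Let $q$ be the other call that replaced this value, and let $(e',i)$ be its
stage.
It read the leaf after the failing call's $\mathsf{Raise}$ finished.

The generation that $q$ then read on line~\ref{ln:window} lies in both
$[e,e+\Delta)$ and $[e',e'+\Delta)$.
Since $e'\equiv e\pmod\Delta$, we have $e'=e$.
Thus $q$ queried the same threshold object and received false.
By (T1), it has the smaller key.
\end{proof}

\begin{lemma}[One window]\label{lem:try}
A call to \textsc{Try} by $D$ takes $O(\min\{\beta+1,h\}\lambda)$ steps.
If $\beta<h$, it either exits \textsc{Publish} or returns in generation at
least $e+\Delta$.
\end{lemma}

\begin{proof}
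Suppose that, at some time before generation $e+\Delta$, $D$ has failed stages
$(e,1),\ldots,(e,i)$.
For $j\le i$, let $q_j$ be the smallest-key call to have entered $(e,j)$ by
then.
It has failed all earlier stages, but by Lemma~\ref{lem:fail} it has not failed
stage $(e,j)$.
The $q_j$ are therefore distinct, and their keys are smaller than that of $D$.
Each was absent from the log in generation $e\ge a$, so each is a senior by
Lemma~\ref{lem:gen}(d).
Hence $i\le\beta$, which proves the second claim.

Once generation $e+\Delta$ begins, $D$ starts at most one more stage.
It thus enters at most $\min\{\beta+2,h\}$ stages.
Each stage costs $O(\lambda)$, as does a lift from a shared leaf.
\end{proof}

\begin{lemma}[No second miss]\label{lem:post}
If $\beta<h$, then $D$ never reaches line~\ref{ln:fallback}.
\end{lemma}

\begin{proof}
Suppose the second \textsc{Try} obtains generation $e$ from its first
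\textsc{Now}.
By Lemma~\ref{lem:try}, the first \textsc{Try} returned in generation at least
$a+\Delta$, so \textsc{Post} inserted $r$ at level zero.
Let $j$ be the last level at which it inserted $r$.
Let $g\le e$ be the generation in which that insertion finished.

We claim that $\blk_j(g)-\blk_j(a)<K$.
If $j<h$, the next test found a generation at least $g$ in the same
level-$(j+1)$ block as $a$.
If $j=h$, Lemma~\ref{lem:gen}(b) gives $g-a\le e-e_0\le N\le K^h$, so the
difference is at most one.

The scanner next restarts in a generation $g'$ with $g<g'\le g+W$.
Since $\blk_j(g')\le\blk_j(g)+1$, it searches $B[j,\blk_j(a)]$, and it does so
after the insertion.
Consider any request to the left of $r$ on this board.
It has a smaller key, and its caller found it absent from the log in a
generation beyond the block containing $a$.
By Lemma~\ref{lem:gen}(d), that call is a senior.

There are fewer than $h$ such requests, so the search finds $r$.
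Hence $r$ is logged by generation $g'+W\le e+\Delta$.
By Lemma~\ref{lem:try}, either the second \textsc{Try} or the following
\textsc{Now} exits \textsc{Publish}.
\end{proof}

\begin{lemma}[Service]\label{lem:service}
Over any request log, the loop of Algorithm~\ref{alg:lock} takes
$O((\beta+1)(T+1))$ steps.
\end{lemma}

\begin{proof}
Let $\tau$ be the time at which $\textsc{Publish}(D)$ returns.
Consider the appends to $\Order$ after $\tau$, up to and including that of $D$.
Each one except the first is made by a process that read $\Order$, and then the
log, after $\tau$.
It therefore appends $D$ or a smaller-key request.
The call making such a smaller-key request was invoked before $\sigma_D$ and is
unfinished at $\tau$, so it is a senior.
There are thus at most $\beta+2$ appends.

An iteration of $D$ that reads $\Order$ without finding $D$ attempts a CAS, so
some append occurs during that iteration.
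An iteration that finds $D$ there ends with $D$ done.
This gives at most $\beta+3$ iterations of $T+O(1)$ steps.
\end{proof}

\begin{theorem}[CAS upper bound]\label{thm:upper}
For $N$ processes, unbounded read/write/CAS registers give a wait-free
universal construction for deterministic objects with
\[
  O\bigl(\min\{(\beta+1)\lambda,\ \log N\}\bigr)
\]
steps per call.
\alg takes $O((\beta+1)(T+1))$ further steps.
Both have a $c_0$-step doorway, for an absolute constant $c_0$.
\end{theorem}

\begin{proof}
The code up to the designated step takes constantly many steps.
\textsc{Post} takes $O(hH)=O(\lambda)$ steps, and Lemma~\ref{lem:try} bounds
both calls to \textsc{Try}.
Line~\ref{ln:fallback} costs $O(\log N)=O(h\lambda)$ and is reached only if
$\beta\ge h$.
So \textsc{Publish} takes $O(\min\{\beta+1,h\}\lambda)$ steps.
Apply Theorem~\ref{thm:safety} and Lemma~\ref{lem:service}.
\end{proof}

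\section{One counter removes the dependence on $N$}\label{sec:fai}

With FAI tickets as keys, a call can compute a short, exclusive leaf name from
one read of the log.
We keep only the tree of Section~\ref{sec:algorithm} and use $\Top$ itself as
the log.

\paragraph{Assigning leaves.}
For every $j\ge0$, a log $L$ assigns the leaves $2^j,\ldots,2^{j+1}-1$ to the
$2^j$ smallest tickets absent from $L$, whether or not they have been issued.
For the empty log, ticket $k<2^j$ holds leaf $2^j+k$.
When a holder is appended, its leaf passes to the smallest absent ticket that
holds no leaf in this range.
All other holders keep their leaves.
The assignment is a function of $L$, so it can be computed locally.

\paragraph{Publication.}
A call takes a ticket $k$ by FAI; this is its designated step.
It reads the log $L$ and counts the number $\rho$ of smaller tickets absent
from $L$.
For the least $j$ with $\rho<2^j$, ticket $k$ holds a leaf $\ell$ in range $j$.
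The call writes its request to $\ell$ and runs $\textsc{Climb}(\ell)$.

\begin{theorem}[FAI and CAS]\label{thm:fai}
One FAI counter and unbounded read/write/CAS registers give a universal
construction for deterministic objects with $O(\log(\beta+2))$ steps per call,
and a helpable lock with $O((\beta+1)(T+1))$ steps per call.
Neither uses $N$.
\end{theorem}

\begin{proof}
Suppose distinct tickets $k$ and $k'$ choose the same leaf from logs $L$ and
$L'$.
One log is a proper prefix of the other; say $L$ is shorter.
A ticket keeps its leaf until it is appended, so $k\in L'$.
Thus the request of $k$ was written and logged before $k'$ wrote to the leaf.
No request is overwritten before it is logged, and Lemma~\ref{lem:climb} gives
Definition~\ref{def:log}(i).
Ticket order gives (ii).

Every smaller ticket absent from $L$ belongs to a senior.
Hence $\rho\le\beta$ and $\ell<4(\beta+1)$, so publication takes
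$O(\log(\beta+2))$ steps.
Apply Theorem~\ref{thm:safety} and Lemma~\ref{lem:service}.
\end{proof}

The logarithm is necessary.
The \emph{append object} adds its argument, a natural number, to a list and
returns the whole list.

\begin{proposition}[Optimality with FAI]\label{prop:opt}
Consider a deterministic linearizable append object built from FAI counters and
read-write-conditional registers.
If $n\le N$ and every call of seniority less than $n$ finishes within $t$
steps, then $t\ge\log n$.
\end{proposition}

\begin{proof}[Proof sketch]
Fix the pattern of accesses in a round-robin execution.
After $i$ steps, a process depends on at most $2^i$ arguments, but one process
must return all $n$.
Appendix~\ref{app:fai} gives the counting argument.
\end{proof}

\section{Implementation model and limitations}\label{sec:scope}

\paragraph{Word size and space.}
Theorems~\ref{thm:upper} and~\ref{thm:fai} store whole histories in single
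registers and reclaim nothing.
They classify step complexity and do not match the three lock-resident objects
of \textsc{SeniorLock}.
The separation between CAS and CAS with FAI does not depend on storing
histories, as the next result shows.

\begin{proposition}[Small words]\label{prop:small}
One FAI counter and infinite arrays of read/write/CAS registers, each holding
at most two tickets or one pointer, give a helpable lock with
$O((\beta+1)(\beta+T+1))$ steps per call.
\end{proposition}

\begin{proof}[Proof sketch]
Keep the unserved tickets in a linked list and always serve the first announced
one.
See Appendix~\ref{app:fai}.
\end{proof}

\paragraph{Limits.}
Our CAS bounds match only for constant doorways and constant seniority.
The constant in the lower bound decreases exponentially with the doorway
length.
We prove nothing about randomized algorithms, multi-word primitives, or swap.

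\section{A conditional-RMW time separation}\label{sec:separation}

The lower bound does not mention keys, so no choice of keys can evade it.

\begin{definition}[Quiet call]
A call is \emph{$c$-quiet} if at most $c$ other calls, in total, overlap the
interval from its invocation through its $c$th step.
If it takes fewer than $c$ steps, use its whole active interval.
\end{definition}

\begin{theorem}[Conditional-RMW time separation]\label{thm:lower}
Fix $c\ge1$ and let $N$ be sufficiently large in terms of $c$.
Every deterministic linearizable $N$-process FAI object built from
read-write-conditional registers has an execution in which a $c$-quiet call
takes more than
\[
  \frac{3^{-c}}{8}\cdot\frac{\log N}{\log\log N}
\]
steps.
\end{theorem}

Set
\[
  \varepsilon=\frac{3^{-c}}4,\qquad m=\lfloor N^\varepsilon\rfloor,\qquad
  t=\Bigl\lfloor\frac{\varepsilon\log N}{2\log\log N}\Bigr\rfloor>c.
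\]
Suppose, for a contradiction, that no $c$-quiet call takes more than $t$ steps.
Pad shorter calls to $t$ steps with reads of an unused register.
Padding only extends call intervals, so it preserves linearizability and
creates no new quiet calls.
Now no call returns before its $t$th step, and a quiet call returns at that
step.
The implemented counter starts at zero.

A pending step is \emph{inert} if it would leave the current value of its
register unchanged.
Otherwise its \emph{kind} is $\mathsf W$ for a write and $\mathsf C$ for a
conditional operation.

\subsection{Many calls that could be the oldest}

\begin{lemma}[Hidden doorways]\label{lem:hidden}
There are calls $1,\ldots,m$, called \emph{candidates}, disjoint sets
$P_1,\ldots,P_m$ of at most $c$ registers each, and executions $\gamma_S$ for
all $S\subseteq\{1,\ldots,m\}$, with these properties.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
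  \item $\gamma_S$ consists of $b$ complete calls, the same for every $S$, and
  the first $c$ steps of each candidate in $S$.
  A call receives the same responses in every $\gamma_S$ that contains it.
  \item After $\gamma_S$, a register in $P_x$ with $x\in S$ has the same value
  as after $\gamma_{\{x\}}$.
  Every other register has the same value as after $\gamma_\varnothing$.
  \item The largest member of $S$ is $c$-quiet in $\gamma_S$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof sketch]
Draw each candidate from its own pool, one pool after another.
In each of $c$ rounds, either many pool members access distinct registers, or
one sacrificed member hides many accesses to a single register.
The sacrificed calls finish before the next pool starts.
See Appendix~\ref{app:hidden}.
\end{proof}

Larger candidates start earlier, so we call them \emph{older}.
A candidate that never sees an older one could be quiet, and so it must finish
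in $t$ steps.
We will keep many candidates in that position at once.

\subsection{A random schedule}

For each register $R$, each $0\le j\le t$, and each round $c<i\le t$, draw an
independent \emph{mark} $\mu(R,j,i)$.
It is $\mathsf W$ or $\mathsf C$ with probability $1/(4t)$ each, and blank
otherwise.
The marks with fixed $R$ and $j$ form \emph{row} $(R,j)$.
Any $t$ marks are all blank with probability at least $(1-1/(2t))^t\ge1/2$.

For each $\theta\le m$, the marks define an execution $E_\theta$ of the
candidates $1,\ldots,\theta$.
The scheduler records a \emph{version} and an \emph{author} for each register,
both initially zero.

\paragraph{Admission.}
Candidate $x\le\theta$ is \emph{admitted} if row $(R,0)$ is entirely blank for
every $R\in P_x$.
The execution begins with $\gamma_S$, where $S$ is the admitted set.
For $x\in S$, the registers in $P_x$ get version $c$ and author $x$.

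\paragraph{Rounds.}
At the start of round $i=c+1,\ldots,t$, each running candidate $x$ has a
pending step on some register $R$.
Let $j$ be the version of $R$.
The step is \emph{allowed} if the author of $R$ is at most $x$ and either
\begin{itemize}[leftmargin=1.5em]
  \item the step is inert and $\mu(R,j,i)$ is not blank; or
  \item the step has kind $\mu(R,j,i)$, and $\mu(R,j,i')$ is blank for all
  $i'>i$.
\end{itemize}
A candidate whose step is not allowed stops forever.

On each register, the allowed inert steps run first.
The other allowed steps all have one kind.
Writes run from oldest to youngest.
Conditional steps run from youngest to oldest, so only the first changes the
register.
In both cases the youngest of these candidates determines the final value.
If there is such a candidate, it becomes the author, and the version becomes
$i$.

\begin{lemma}[Older candidates stay invisible]\label{lem:invisible}
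For every choice of marks and every $x\le\theta$, candidate $x$ takes the same
steps and receives the same responses in $E_\theta$ as in $E_m$.
\end{lemma}

\begin{proof}[Proof sketch]
An older candidate changes a version only if the rest of its row is blank.
A younger candidate that would later see the change is stopped by those blanks
even when the older one is absent.
See Appendix~\ref{app:invisible}.
\end{proof}

\begin{lemma}[Survival]\label{lem:survive}
Each candidate returns in $E_m$ with probability at least $(8t)^{-t}$.
\end{lemma}

\begin{proof}[Proof sketch]
The algorithm can learn about the marks by noticing who is missing.
On the row that a candidate needs next, however, every earlier attempt to
change the register was refused.
A favorable mark in the current round preserves all those refusals, so
conditioning on them cannot lower its probability.
See Appendix~\ref{app:survive}.
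\end{proof}

\begin{lemma}[Few calls can finish]\label{lem:few}
For every choice of marks, at most $3^t$ candidates return in $E_m$.
\end{lemma}

\begin{proof}[Proof sketch]
A response depends on at most $3^t$ candidates, so it lies in $[b,b+3^t)$.
Responses are distinct.
See Appendix~\ref{app:few}.
\end{proof}

\subsection{The separation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take the expected number of candidates that return in $E_m$.
Lemmas~\ref{lem:survive} and~\ref{lem:few} give $m(8t)^{-t}\le3^t$.
For large $N$, this yields
\[
  \lfloor N^\varepsilon\rfloor=m\le(24t)^t\le(\log N)^t\le N^{\varepsilon/2},
\]
a contradiction.
\end{proof}

The theorem applies to universal constructions, since they implement FAI.
It also applies to helpable locks.
Any thunk using read, write, and CAS can be made idempotent with the same
primitives and constant overhead per access \cite[Theorem~4.2]{BB}.
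A thunk that increments a register and returns its old value therefore turns a
helpable lock into an FAI object, with $T=O(1)$.

\begin{corollary}[CAS is not retrospectively universal]\label{cor:impossible}
Under the conventions of Section~\ref{sec:model}, read-write-conditional
registers admit no deterministic retrospective wait-free FAI object, helpable
lock, or universal construction.
\end{corollary}

\begin{proof}
It suffices to treat an FAI object with bound $F$.
Put $c=F(0)$.
Suppose some call takes $c$ steps, none of them designated.
Pause it, run all other active calls to completion, and then run it alone.
It has seniority zero and takes more than $F(0)$ steps, which is impossible.

So the implementation has a $c$-step doorway.
Every $c$-quiet call then has seniority at most $c$ and takes at most
$\max_{\beta\le c}F(\beta)$ steps.
This contradicts Theorem~\ref{thm:lower} for large $N$.
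\end{proof}

\begin{corollary}[Tight cost at constant seniority]\label{cor:tight}
Fix $c\ge c_0$.
Among deterministic wait-free linearizable FAI objects with a $c$-step doorway,
built from unbounded read-write-conditional registers, the optimal worst-case
cost of a call with at most $c$ seniors is
\[
  \Theta(\log N/\log\log N).
\]
The same holds for universal constructions and for helpable locks with
constant-time thunks.
\end{corollary}

\begin{proof}
A $c$-quiet call has at most $c$ seniors.
Apply Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{proof}

\section{Comparison and related work}\label{sec:related}

The retrospective guarantee and the service loop come from Che \cite{Che}, who
builds on the timestamp-priority construction of \cite{HTT}.
Both papers emphasize small space, which we give up.
Space separations for conditional primitives appear in \cite{FHS,Bedin,Che}.
Corollary~\ref{cor:impossible} holds with unlimited space and for every
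function of seniority.

Attiya and Fouren separate conditional from unconditional primitives for
contention-adaptive collects and snapshots \cite{AF}.
They prove an $\Omega(k)$ bound at contention $k=O(\log\log N)$ for the former.
For the latter, they obtain $O(\log k)$ steps by renaming and then propagating
values.
Theorem~\ref{thm:fai} follows that plan, with a constant-step naming rule that
ignores later arrivals.
For point contention, CAS is slower but still universal \cite{ADT,RedBlue}.
Fetch-and-add on wide words, which is stronger than the FAI counter used here,
permits constant-step universal constructions for fixed $N$ \cite{Sim}.

Lemma~\ref{lem:hidden} uses the erasure method of adaptive mutual-exclusion
lower bounds \cite{KimAnderson}.
Lemma~\ref{lem:few} is an instance of Jayanti's information-flow argument
\cite{Jayanti}.
Executions in which visibility follows a fixed order of the processes were used
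by Fan and Lynch \cite{FanLynch}.
Our additions are the staggered doorways and the random marks, which maintain
such an order while losing only a factor $O(t)$ per round.

Aspnes and Ellen encode a value in the order of register accesses to detect
conflicts among $M$ values in $O(\log M/\log\log M)$ steps \cite{AE}.
Lemma~\ref{lem:threshold} borrows that idea and adds inherited work, which lets
it compare values rather than test their equality.
The threshold object is a weak form of a max register \cite{AAC,HK}.
Round-robin helping is Herlihy's \cite{Herlihy}, and double refreshing is from
\cite{ADT}.
Closing a group of competitors to newcomers also appears in infinite-arrival
constructions \cite{BMP}.

\section{Conclusion}\label{sec:conclusion}

Deterministic CAS algorithms cannot make the cost of a call independent of
later arrivals.
With unbounded registers and a sufficiently long constant doorway, a call at
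the front of the line pays $\Theta(\log N/\log\log N)$ steps.
One FAI counter removes this cost and makes the minimum register unnecessary for
the time bound.
The exact CAS cost at growing seniority remains open, as does the power of CAS
combined with swap.

\appendix

\section{Fetch-and-increment details}\label{app:fai}

\begin{proof}[Proof of Proposition~\ref{prop:opt}]
Give $n$ processes disjoint sets of $M$ possible arguments.
For each of the $M^n$ choices, run one call per process in round-robin order.
Each call finishes within $t$ steps.
The \emph{pattern} of the execution records:
\begin{itemize}[leftmargin=1.5em]
  \item the number of steps of each process;
  \item which process returns a list of length $n$;
  \item for each step on a counter, the number of earlier increments of that
  counter;
  \item for each other step, the process and index of the last earlier step
  that changed its register, if any.
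\end{itemize}
The number of patterns is at most some $C(n,t)$ independent of $M$.

Fix a pattern.
We claim that the state of a process after $i$ steps is a function of a fixed
set of at most $2^i$ arguments.
Its state after $i-1$ steps determines the object and operation of its next
step.
For a counter or an unchanged register, the pattern then determines the
response.
Otherwise the register's value is determined by the operation that last changed
it.
This holds for a conditional operation because it changes only one possible
value.
That operation is in turn determined by the state of a fixed process after at
most $i-1$ steps, which proves the claim.

The longest response reveals all $n$ arguments.
So each pattern covers at most $M^{2^t}$ choices, and $M^n\le C(n,t)M^{2^t}$.
Letting $M$ grow gives $2^t\ge n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Tickets start at one.
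Initially $\Ann[k]=\bot$ and $\Link[k]=k+1$ for all $k\ge0$, and $\Owner=\bot$.
A call takes ticket $k$ as its designated step, writes $\Ann[k]\gets D$, and
repeats the following.
\begin{enumerate}[leftmargin=2em]
  \item Read $o$ from $\Owner$.
  If $o=(u,x)$, run the thunk in $\Ann[x]$, read $y$ from $\Link[x]$, and apply
  $\Link[u].\mathsf{CAS}(x,y)$.
  \item If $D$ is done, return its result.
  \item Follow links from $0$ to the first ticket $x$ with $x\ge k$ or
  $\Ann[x]\ne\bot$.
  Let $u$ precede $x$ in this walk.
  If $x\le k$, apply $\Owner.\mathsf{CAS}(o,(u,x))$.
\end{enumerate}

We maintain this invariant: the list from $0$ contains, in order, the tickets
never installed in $\Owner$, and possibly the current owner.
The first link CAS made for an owner removes it from the list.
Links only increase, so every later CAS for that owner fails.
A process that changes $\Owner$ has therefore finished and unlinked the
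previous owner, and has then walked an unchanging list.
It installs a new, announced ticket together with its true predecessor.
This proves the invariant, and it proves safety as in Theorem~\ref{thm:safety}.

The list only shrinks, and a removed ticket keeps its last link.
So a walk by $D$ visits only tickets that were listed at $\sigma_D$.
Those below $k$ belong to seniors or to the owner at $\sigma_D$.
Each iteration thus takes $O(\beta+T+1)$ steps.

After $D$ is announced and until it is installed, every installation except the
first chooses a ticket at most $k$.
There are at most $\beta+2$ such installations.
An iteration that starts before $D$ is installed contains an installation, and
one that starts afterward returns.
Hence there are at most $\beta+3$ iterations.
\end{proof}

\section{Time-separation details}\label{app:separation}

\subsection{Hidden doorways}\label{app:hidden}

\begin{proof}[Proof of Lemma~\ref{lem:hidden}]
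We build $\gamma_\varnothing$ in $m$ phases.
Each phase begins with no active call and has a pool of $\lceil\sqrt N\rceil$
fresh processes.
There are enough processes because $\varepsilon\le1/12$.
Each process makes at most one call, invoked just before its first step.

\paragraph{The invariant within a phase.}
After round $i\le c$, we have an execution fragment $\alpha$.
Its participants are at most $i$ \emph{blockers} and a set $Q$ of \emph{hidden}
processes.
Each $x\in Q$ has taken $i$ steps and is assigned a set $P_x$ of registers that
it has accessed.
These sets are disjoint.

For $S\subseteq Q$, let $\alpha_S$ omit the steps of $Q\setminus S$.
We require that $\alpha_S$ be legal and give its participants the same
responses as $\alpha$.
It must end with the values of $\alpha$ on $\bigcup_{x\in S}P_x$, and with the
values of $\alpha_\varnothing$ elsewhere.
Initially $Q$ is the pool and $\alpha$ is empty.
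Deleting a hidden process preserves the invariant.
So does turning one into a blocker and discarding its set.

\paragraph{One round.}
Draw an edge from $x$ to $y\ne x$ if the next step of $x$ accesses $P_y$.
Out-degrees are at most one, so the graph is 3-colorable.
Keep an independent set of size $n\ge|Q|/3$.
One of two cases holds.

In the first, at least $\sqrt n$ distinct registers are about to be accessed.
Keep one process per register, append these steps, and add each register to the
set of the process accessing it.
No process accesses the set of another, so the invariant holds.

In the second, at least $\sqrt n\ge2$ processes are about to access one
register $R$.
Keep only these.
By independence, $R$ lies in none of their sets, so it has the same value after
every $\alpha_S$.
Keep at least a third of them whose steps are all inert, all of kind
$\mathsf W$, or all of kind $\mathsf C$.
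Inert steps can simply be appended.
Otherwise make one process a blocker.
For writes, append its step last, so that it overwrites the others.
For conditional steps, append its step first, so that the others change
nothing.
In each case, the responses and the final value of $R$ do not depend on $S$.

A round leaves at least $\frac13\sqrt{|Q|/3}-1\ge|Q|^{1/3}$ hidden processes,
since $N$ is large.
After $c$ rounds,
\[
  |Q|\ge N^{3^{-c}/2}=N^{2\varepsilon}>2mct.
\]

\paragraph{Ending the phase.}
Append $\alpha_\varnothing$ to $\gamma_\varnothing$, and then run the blockers
to completion, one at a time.
They overlap only one another, so they are $c$-quiet and take $t$ steps each.
Thus $\gamma_\varnothing$ has at most $mct$ steps in all.

\paragraph{Choosing the candidates.}
Choose one hidden process from each phase, from the last phase to the first,
and number them $1,\ldots,m$ in that order.
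We require that $P_x$ avoid two collections of registers: those accessed in
$\gamma_\varnothing$ after round $c$ of the phase of $x$, and those accessed in
the first $c$ steps of the candidates already chosen.
There are at most $mct+mc\le2mct$ such registers.
Each excludes at most one member of $Q$, so a choice exists.

Obtain $\gamma_S$ by replacing $\alpha_\varnothing$ with $\alpha_{\{x\}}$ in
the phase of each $x\in S$.
This replacement alters the resulting memory only on $P_x$, which no later step
accesses.
Induction over the phases gives (a) and (b).
The largest member of $S$ belongs to the earliest replaced phase.
Its first $c$ steps overlap only the blockers of that phase, which gives (c).
\end{proof}

\subsection{Older candidates stay invisible}\label{app:invisible}

\begin{proof}[Proof of Lemma~\ref{lem:invisible}]
We induct on the round $i$, treating admission as round $c$.
Along with the claim, we show that after round $i$ every register $R$ is in one
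of two states.
\begin{itemize}[leftmargin=1.5em]
  \item It \emph{agrees}: its value, version, and author are the same in
  $E_\theta$ and $E_m$.
  \item It is \emph{closed}: its author in $E_m$ exceeds $\theta$, and for its
  version $j$ in $E_\theta$, row $(R,j)$ is blank after round $i$.
\end{itemize}
The admission of a candidate $x\le\theta$ does not depend on $\theta$.
After admission, the registers in $P_y$ for admitted $y>\theta$ are closed.
All others agree, by Lemma~\ref{lem:hidden}(b).

Consider the next round and a closed register.
No candidate $x\le\theta$ is allowed to access it in $E_m$, because of its
author, or in $E_\theta$, because of the blank mark.
In $E_m$, authors never decrease.
So the register stays closed.

On an agreeing register, each candidate $x\le\theta$ gets the same decision in
both executions.
Inert steps run first and get the same responses.
Suppose some candidate at most $\theta$ is allowed a non-inert step.
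Then the youngest candidate allowed such a step is the same in both executions,
and it determines the final value and the author.
If the steps are conditional, it sees the old value and all the others see its
new value.
Writes return nothing.
So the responses coincide, and the register still agrees.

Suppose instead that only candidates above $\theta$ are allowed non-inert
steps.
Then the rest of the row is blank, and the register becomes closed.
If no non-inert step is allowed, it still agrees.
\end{proof}

\subsection{Survival}\label{app:survive}

\begin{proof}[Proof of Lemma~\ref{lem:survive}]
We follow candidate $x$ in $E_x$, where every author is at most $x$.
It is admitted with probability at least $2^{-c}$.

Fix a round $i$.
Let $\mathcal H$ be an event of positive probability that specifies the
admitted set and all decisions before round $i$ in $E_x$, and that leaves $x$
running.
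It determines the execution so far.
In particular, it determines the pending step of $x$, its register $R$, and the
current version $j$ of $R$.
Let
\[
  X=(\mu(R,j,i),\ldots,\mu(R,j,t)),
\]
and let $Y$ consist of all other marks.
Let $\xi$ be the sequence that begins with the kind of the pending step, or
with $\mathsf W$ if that step is inert, and is blank afterward.
The step is allowed if $X=\xi$, and $\Pr[X=\xi]\ge1/(8t)$.

We claim that $(Y,X)\in\mathcal H$ implies $(Y,\xi)\in\mathcal H$.
Examine the decisions before round $i$ in order.
Only two types consult $X$:
\begin{itemize}[leftmargin=1.5em]
  \item when $j=0$, the admission of a candidate $y\le x$ with $R\in P_y$;
  \item the decision on a non-inert step on version $j$ of $R$ in an earlier
  round.
\end{itemize}
A positive decision of either type would have raised the version of $R$ above
$j$.
Versions only increase, so all these decisions are negative in $\mathcal H$.
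A positive decision requires $X$ to be entirely blank, and $\xi$ is not.
They therefore remain negative when $X$ is replaced by $\xi$.
No decision changes, which proves the claim.

Since $X$ and $Y$ are independent,
\[
  \Pr[\mathcal H\wedge X=\xi]
  =\Pr[X=\xi]\Pr[(Y,\xi)\in\mathcal H]
  \ge\frac{\Pr[\mathcal H]}{8t}.
\]
Thus $x$ takes all $t$ steps with probability at least
$2^{-c}(8t)^{-(t-c)}\ge(8t)^{-t}$.
In that event it is the largest admitted candidate of $E_x$.
It is quiet by Lemma~\ref{lem:hidden}(c), so it returns.
By Lemma~\ref{lem:invisible}, it also returns in $E_m$.
\end{proof}

\subsection{Few calls can finish}\label{app:few}

\begin{proof}[Proof of Lemma~\ref{lem:few}]
By Lemma~\ref{lem:hidden}(b), we may regard the first $c$ steps of an admitted
candidate $x$ as one event in round $c$.
This event changes $P_x$ on top of the memory left by $\gamma_\varnothing$.
Every later step is also an event.
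It \emph{depends} on the preceding event of its own candidate.
Unless it is a write, it also depends on its \emph{source}, the last earlier
event that changed its register, if there is one.

The transitive dependencies of a round-$i$ event involve at most $3^{i-c}$
candidates.
Indeed, the source of a step either lies in an earlier round or is the first
non-inert conditional step on that register in the same round.
In the latter case, both dependencies of the source lie in earlier rounds.
So at most three dependency sets from earlier rounds are combined.

Let $x$ return in $E_m$.
Keep its last step and all events on which that step transitively depends, and
let $S$ be the set of candidates involved.
Run $\gamma_S$, followed by the kept later steps in their original order.
By induction, each kept step receives the same response and leaves the same
value as in $E_m$.
This is clear for writes.
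For any other step, its source is kept, and every kept event on that register
since the source left the value unchanged.
If there is no source, every earlier kept event on the register left the value
that it has after $\gamma_\varnothing$.

The new execution contains at most $b+3^t$ calls, so $x$ returns a value below
$b+3^t$.
The $b$ complete calls return $0,\ldots,b-1$ in $\gamma_\varnothing$, and hence
also in $E_m$.
The candidates that return in $E_m$ therefore receive distinct values in
$[b,b+3^t)$.
\end{proof}

\end{document}
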